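# Necessary and Sufficient Conditions for Pontryagin's Principle to Hold in Semilinear Partial Differential Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the linear partial differential operators $A$ for which Pontryagin's maximum principle holds in distributed control of $Ax=f(x,u,t)$. We work in $L^2$ on a bounded open set, with $f$ continuously differentiable and Lipschitz in $x$, an objective of quadratic growth, and calm optima. Every optimum is calm if the state equation is Lipschitz stable, uniformly in the control. The type, the order, the linear boundary conditions and the Borel control set are arbitrary.

For a scalar equation with sufficiently smooth coefficients, the principle holds at almost every point where $A$ has positive order. For a system with constant coefficients, it holds in all such problems if and only if the full symbol satisfies an explicit, decidable condition. For systems with polynomial coefficients and control in a prescribed equation, the same question is algorithmically undecidable. These results come from a Weierstrass inequality that is valid for every system on a cone of jumps, and this cone cannot be enlarged.

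**KEY WORDS:** Optimal control; Distributed parameter systems; Maximum principle; Wave cone; Undecidability

## 1. Introduction

Consider the problem

$$\max J(x,u)=\int_\Omega F(x,u,t)\,dt+G(x)\tag{1.1}$$

subject to

$$Ax=f(x,u,t),\qquad u(t)\in K,\tag{1.2}$$

where $t\in\Omega\subset\mathbb R^n$, $A$ is a linear partial differential operator, and $G$ is a boundary term. Derzko, Sethi and Thompson [5] proposed a maximum principle for this problem in which $A$ is arbitrary and no variable is singled out as time. They also stated that it extends to vector valued $x$. Their derivation is formal: it assumes that the adjoint function exists, and it neglects the remainder in the response of the state to a needle variation.

The rigorous theory has developed one class of operators at a time: elliptic [2], parabolic [3], and generators of semigroups [13]. These works allow state constraints, and often faster growth, which we do not treat. They control the remainder through compactness or an evolution structure. Neither is available for, say, a periodic ultrahyperbolic equation. The principle is also known to need correction for differential-algebraic equations [6] and for control in the leading coefficients [14, 20]. We know of no earlier criterion that separates the good operators from the bad.

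We give such a criterion for calm optima, under the hypotheses of section 3.

- Every system obeys a Weierstrass inequality on a cone of jumps determined by the operator, and no other jump can be added (Theorems 1 and 2).
- For scalar equations of positive order, the principle of [5] holds whatever the type or the boundary conditions (Theorem 3).
- For systems with constant coefficients, the cone is computed from the symbol and is independent of the boundary conditions (Theorem 4). The vector version of the principle holds for the Maxwell and Darcy operators. It fails in linear elasticity, and it can depend on the sign of a lower order term.
- For systems with polynomial coefficients, no algorithm decides whether the principle holds (Theorem 5).

Calmness and its use as an exact penalty come from Clarke [4]. Our cone is an analogue, for inhomogeneous operators, of the wave cone of Murat and Tartar [19]. Lemma 2 is a form of a theorem of Randrianantoanina [16] on narrow operators. Theorem 4 uses Hörmander's comparison of operators [11], and Theorem 5 uses the discrete spectral phenomenon of Folland and Stein [7].

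## 2. Preliminaries

Throughout, $\Omega$ is bounded and open, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the $L^2$ norm and inner product. We write $L^2(\omega)$ for the scalar functions in $L^2$ that vanish outside $\omega$. Let

$$A=\sum_{|\alpha|\le\ell}A_\alpha(t)\,\partial^\alpha,\tag{2.1}$$

where the $A_\alpha$ are bounded real $M\times N$ matrices of class $C^{|\alpha|}(\Omega)$, as in [5]. The formal adjoint is $A'$.

A *realization* of $A$ is a linear space $X$ with

$$C_c^\infty(\Omega;\mathbb R^N)\subset X\subset\{x\in L^2:Ax\in L^2\}.$$

It encodes the homogeneous boundary conditions. Let $\Pi_X$ be the orthogonal projection of $L^2(\Omega;\mathbb R^{N+M})$ onto the orthogonal complement of the graph $\{(x,Ax):x\in X\}$.

Let $c=(a,b):\Omega\to\mathbb R^N\times\mathbb R^M$ be bounded and measurable. A set $\omega$ of positive measure is *rigid* for $c$ if, for some $\gamma>0$,

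$$\gamma^2\|s\|^2\le\|x-sa\|^2+\|Ax-sb\|^2\qquad(x\in X,\ s\in L^2(\omega)).\tag{2.2}$$

Equivalently, $\|\Pi_X(sc)\|\ge\gamma\|s\|$. The inequality extends to complex $x$ and $s$, and it passes to subsets of $\omega$.

**Lemma 1.** *There is a Borel function $\kappa_X(t,c)\ge0$ on $\Omega\times\mathbb R^{N+M}$, 1-Lipschitz and absolutely homogeneous in $c$, with the following properties for every bounded measurable $c(\cdot)$.*

(i) *If (2.2) holds, then $\kappa_X(t,c(t))\ge\gamma$ a.e. on $\omega$.*

(ii) *Every set of positive measure on which $\kappa_X(t,c(t))>0$ contains a rigid set for $c$.*

*Proof.* For a constant rational vector $c$, let $\kappa_X(\cdot,c)$ be the essential supremum of the functions $\gamma1_\omega$, over all $\gamma\ge0$ and $\omega$ satisfying (2.2). It is the supremum of countably many of them.

Changing $c$ by at most $\varepsilon$ on $\omega$ changes $\|\Pi_X(sc)\|$ by at most $\varepsilon\|s\|$. Hence, outside one null set, $\kappa_X$ is 1-Lipschitz and absolutely homogeneous on rational vectors. Extend it by continuity in $c$, and set it equal to zero on the null set.

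For (i), cover $\omega$ by countably many sets on each of which $c(t)$ is within $\varepsilon$ of a rational constant. This gives $\kappa_X(t,c(t))\ge\gamma-2\varepsilon$ a.e. on $\omega$, for every $\varepsilon>0$.

For (ii), choose $\varepsilon>0$, a rational $c_0$, and a subset of positive measure on which $\kappa_X(t,c(t))>3\varepsilon$ and $|c(t)-c_0|<\varepsilon$. There $\kappa_X(t,c_0)>2\varepsilon$. So this subset meets, in positive measure, a set that is rigid for $c_0$ with constant $2\varepsilon$. The intersection is rigid for $c$. ∎

The *jump cone* is the closed symmetric cone

$$\Lambda_X(t)=\{c:\kappa_X(t,c)=0\}.$$

We write $\Lambda(t)$ when $X=C_c^\infty$. By construction, $\Lambda(t)\subset\Lambda_X(t)$ a.e.

The next lemma replaces needle variations. Randrianantoanina [16, Theorem 2.1] proved that an operator on $L^2$ is narrow if it is bounded below on no $L^2(\omega)$. We prove the form we need from Stegall's principle [17]. That principle says that a bounded continuous function on a nonempty closed bounded convex subset of Hilbert space attains its maximum after a suitable, arbitrarily small, linear functional is added.

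**Lemma 2.** *Let $c$ be bounded and measurable, with $c(t)\in\Lambda_X(t)$ a.e. Let $R\subset\Omega$ be measurable, $0<\theta<1$, $g_1,g_2\in L^1(\Omega)$ and $\varepsilon>0$. Then there is a set $E\subset R$ such that $\sigma=1_E-\theta1_R$ satisfies*

$$\|\Pi_X(\sigma c)\|\le\varepsilon,\qquad\Big|\int\sigma g_i\,dt\Big|\le\varepsilon\quad(i=1,2).$$

*Proof.* Since $|\sigma|\le1$, we may assume that the $g_i$ are bounded. For $\beta>0$ consider the quadratic form

$$\Psi(\sigma)=\beta\|\sigma\|^2-\|\Pi_X(\sigma c)\|^2-\sum_i(\sigma,g_i)^2$$

on $\{\sigma\in L^2(R):-\theta\le\sigma\le1-\theta\}$. Choose $h$ with $\|h\|\le\beta$ such that $\Psi+(h,\cdot)$ attains its maximum, say at $\sigma$. Comparison with $0$ gives

$$\|\Pi_X(\sigma c)\|^2+\sum_i(\sigma,g_i)^2\le\beta(|\Omega|+|\Omega|^{1/2}),$$

which is at most $\varepsilon^2$ for small $\beta$.

Suppose $\sigma$ does not take only the values $-\theta$ and $1-\theta$ a.e. on $R$. Then it stays a positive distance from both on some $\omega\subset R$ of positive measure. Shrink $\omega$ so that $|\omega|\sum_i\|g_i\|_\infty^2\le\beta/2$.

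For bounded $s\in L^2(\omega)$ and small $\rho$, both $\sigma\pm\rho s$ are competitors. Therefore $\Psi(s)\le0$, and so $\|\Pi_X(sc)\|^2\ge\frac\beta2\|s\|^2$. By density $\omega$ is rigid, contrary to Lemma 1(i). ∎

In the last lemma $\mathbb R^n$ carries either its usual addition or the Heisenberg product of section 7. In both cases Lebesgue measure is invariant under left and right translations.

**Lemma 3.** *Let $A$ be left invariant and $c$ constant. Suppose that for every $\varepsilon>0$ and every neighbourhood $U$ of $0$ there are $\phi\in C_c^\infty(U)$ and $0\ne s\in L^2(U)$, possibly complex, with*

$$\|(\phi,A\phi)-sc\|\le\varepsilon\|s\|.$$

*Then $c\in\Lambda(t)$ for almost every $t$.*

*Proof.* Otherwise some compact $\omega\subset\Omega$ is rigid. Put $s_g(t)=s(g^{-1}t)$, and define $\phi_g$ likewise. If $U$ is small, then $\omega U\subset\Omega$, and continuity of translation in $L^1$ gives

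$$\int_\omega\|1_{\omega^c}s_g\|^2\,dg=\int|s(h)|^2\,\big|\{g\in\omega:gh\notin\omega\}\big|\,dh\le\varepsilon^2|\omega|\,\|s\|^2.$$

So for some $g\in\omega$ we have $\|1_\omega s_g\|\ge(1-\varepsilon)\|s\|$ and

$$\|(\phi_g,A\phi_g)-1_\omega s_gc\|\le\varepsilon(1+|c|)\|s\|.$$

For small $\varepsilon$ this contradicts (2.2). ∎

## 3. The Optimal Control Problem

The states are the elements of $x_0+X$. Here $X$ is a realization, and $x_0$ carries the boundary data and satisfies $x_0,Ax_0\in L^2$. The controls are the square integrable functions with values in a Borel set $K\subset\mathbb R^m$.

The functions $f$ and $F$ are Borel, are continuously differentiable in $x$, and satisfy

$$|f_x|\le C,\qquad|f|+|F_x|+|F|^{1/2}\le C\big(h(t)+|x|+|u|\big)\tag{3.1}$$

for some $h\in L^2$. The boundary term $G$ is unchanged when a test function is added to $x$. It has directional derivatives $G'(x)z$ that are linear in $z\in X$.

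A solution $(x^*,u^*)$ of (1.2) is a *calm optimum* if there are $L,\delta>0$ such that

$$J(x,u)\le J(x^*,u^*)+L\|Ax-f(x,u,\cdot)\|\tag{3.2}$$

for all states $x$ and controls $u$ with

$$\|x-x^*\|+\|A(x-x^*)\|+\|u-u^*\|+|\{u\ne u^*\}|\le\delta.\tag{3.3}$$

**Lemma 4.** *Suppose that (1.2) has a solution $x_u$ for each control $u$, and that*

$$\|x-x_u\|+|G(x)-G(x_u)|\le C\|Ax-f(x,u,\cdot)\|\tag{3.4}$$

*for all states $x$, with $C$ independent of $u$. Then every optimal pair is calm.*

*Proof.* Under (3.3), the functions $x$, $u$, $Ax-f(x,u,\cdot)$ and $x_u$ are bounded in $L^2$. By (3.1) and (3.4),

$$J(x,u)\le J(x_u,u)+L\|Ax-f(x,u,\cdot)\|.$$

Finally, $J(x_u,u)\le J(x^*,u^*)$. ∎

Here are two cases, with $G=0$ and $M=N$, in which the lemma applies.

The first is that $A-\beta:X\to L^2$ is boundedly invertible for some real $\beta$, and $\|(A-\beta)^{-1}\|\sup|f_x-\beta I|<1$. Then (3.4) follows by contraction. This covers $\partial_1^2-\partial_2^2$ and $\partial_1^2+\partial_2^2-\partial_3^2-\partial_4^2$, with period $2\pi$ in all variables, when $\varepsilon\le f_x\le1-\varepsilon$. Their resolvents are not compact.

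The second is that $A$ is maximal monotone on $X$ and $f_x\le-\varepsilon I$ as a quadratic form. This covers the maximal monotone realizations of Friedrichs' symmetric positive systems [8], including those of mixed type.

Unique solvability, which is assumed in [5], does not by itself yield an adjoint function. Take $F=-x$, $K=[0,1]$ and the periodic problem

$$x'=u-\frac{x^3}{1+x^2}\quad\text{on }(0,1).$$

Each control has exactly one state, and that state is nonnegative, so $(0,0)$ is optimal. The adjoint equation $\lambda'=1$ has no periodic solution.

## 4. Derivation of Necessary Conditions

Let $H(x,u,\lambda,t)=F(x,u,t)+\lambda\cdot f(x,u,t)$. A star denotes evaluation along $(x^*,u^*)$, and we omit the argument $t$ where convenient. For $a\in\mathbb R^N$ and $v\in K$ define the excess

$$\mathcal E(t,a,v)=H(x^*+a,v,\lambda,t)-H^*-H_x^*\cdot a.$$

The *jump* associated with $(a,v)$ is $\big(a,\ f(x^*+a,v,t)-f^*\big)$.

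**Theorem 1.** *Let $(x^*,u^*)$ be a calm optimum. Let $Y\subset X$ be a realization such that $G(x+y)=G(x)$ for all states $x$ and all $y\in Y$. Then there is $\lambda\in L^2$ such that*

$$(\lambda,Az)=(H_x^*,z)+G'(x^*)z\qquad(z\in X)\tag{4.1}$$

*and, for almost every $t$,*

$$\mathcal E(t,a,v)\le0\quad\text{for all }(a,v)\text{ whose jump lies in }\Lambda_Y(t).\tag{4.2}$$

One may always take $Y=C_c^\infty$, and one may take $Y=X$ if $G=0$. Equation (4.1) combines $A'\lambda=H_x^*$ with the adjoint boundary conditions. If all jumps with $a=0$ lie in the cone, (4.2) gives the maximum principle

$$H(x^*,u^*,\lambda,t)=\max_{v\in K}H(x^*,v,\lambda,t).\tag{4.3}$$

*Proof.* Call $(a,v)$ a *variation* if $a$ is a bounded measurable function, $v$ is a control, and the jump $c=(a,b)$ is bounded and lies in $\Lambda_Y(t)$ a.e. Put $g=F(x^*+a,v)-F^*$, which belongs to $L^1$.

Fix $z\in X$, finitely many variations $(a_j,v_j)$, and weights $\theta_j>0$. Set

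$$\bar a=\sum\theta_ja_j,\qquad\bar b=\sum\theta_jb_j,\qquad w=z-\bar a.$$

*Step 1: mixing.* For small $\tau>0$ we choose disjoint sets $E_j$ in succession. Apply Lemma 2 for the realization $Y$, with

$$R=\Omega\setminus\bigcup_{i<j}E_i,\qquad c=c_j,\qquad\theta=\tau\theta_j,\qquad\varepsilon=\tau^2,$$

and the functions $1$ and $g_j$. Then $|E_j|=O(\tau)$. Replacing $\tau\theta_j1_R$ by $\tau\theta_j$ therefore costs $O(\tau^{3/2})$ in $L^2$, and $o(\tau)$ in the integral against $g_j$. Hence there is $y\in Y$ with

$$(y,Ay)=\sum_j(1_{E_j}-\tau\theta_j)c_j+o(\tau),\qquad\int_{E_j}g_j=\tau\theta_j\int_\Omega g_j+o(\tau).\tag{4.4}$$

Remainders that are functions are measured in $L^2$.

*Step 2: expansion.* Let $(\hat x,\hat u)$ equal $(x^*+a_j,v_j)$ on $E_j$, and $(x^*,u^*)$ elsewhere. The function $\hat x$ need not be a state, but $x_\tau=x^*+\tau z+y$ is one. By (4.4),

$$x_\tau=\hat x+\tau w+o(\tau),\qquad Ax_\tau=f(\hat x,\hat u)+\tau(Az-\bar b)+o(\tau).$$

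Average $f_x(\cdot,\hat u)$ and $F_x(\cdot,\hat u)$ over the segment from $\hat x$ to $x_\tau$. Since $|\bigcup E_j|\to0$, these averages converge in measure to $f_x^*$ and $F_x^*$. By (3.1), the first is uniformly bounded and the second converges in $L^2$. Also $G(x_\tau)=G(x^*+\tau z)$. It follows that

$$Ax_\tau-f(x_\tau,\hat u)=\tau r+o(\tau),\qquad J(x_\tau,\hat u)=J(x^*,u^*)+\tau p+o(\tau),$$

where

$$r=Az-\bar b-f_x^*w,\qquad p=(F_x^*,w)+\sum_j\theta_j\int g_j+G'(x^*)z.$$

For small $\tau$ the pair $(x_\tau,\hat u)$ satisfies (3.3). Thus (3.2) gives $p\le L\|r\|$.

*Step 3: separation.* As $z$, the variations and the weights vary, the pairs $(r,p)$ form a convex cone in $L^2\times\mathbb R$. This cone misses the open convex cone $\{p>L\|r\|\}$, which contains $(0,1)$. Separation gives $\lambda\in L^2$ with $p\le(\lambda,r)$ for all these pairs.

Using no variations, and both signs of $z$, we obtain (4.1). Using $z=0$ and a single variation, we obtain

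$$\int_\Omega\mathcal E(t,a(t),v(t))\,dt\le0.\tag{4.5}$$

*Step 4: localization.* Choose Borel representatives of $x^*$, $u^*$ and $\lambda$. The triples $(t,a,v)$ that violate (4.2) form a Borel set. By the Jankov–von Neumann theorem [12, Theorem 18.1], its projection on $\Omega$ is measurable and admits a measurable selection $(a(t),v(t))$.

If the projection has positive measure, restrict the selection to a subset of positive measure on which $a$, $v$ and the jump are bounded. Extend it by $(0,u^*)$. The resulting variation contradicts (4.5). ∎

We next show that the cone is exact.

**Theorem 2.** *Let $X$ be any realization. Let $c=(a,b)$ be bounded and measurable, with $c(t)\notin\Lambda_X(t)$ on a set of positive measure. Then there is a problem with $G=0$, $K=[-1,1]$, linear dynamics and quadratic objective which has a calm global optimum with the following property. For every $\lambda$, and at every point of a fixed set of positive measure, the excess is positive for some $(a',v)$ with jump $c(t)$ or $-c(t)$.*

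*Proof.* By Lemma 1(ii), (2.2) holds for some $\omega$ and $\gamma>0$. Take $x_0=0$, write $s=1_\omega u$, and put

$$f=sb,\qquad F=s^2-\gamma^{-2}|x-sa|^2.$$

Then (2.2) says that $J(x,u)\le\gamma^{-2}\|Ax-f\|^2$. Hence $(0,0)$ is a calm global optimum.

For $t\in\omega$ the pairs $(\pm a(t),\pm1)$ have jumps $\pm c(t)$. Their excesses are $1\pm\lambda(t)\cdot b(t)$, and one of these is positive. ∎

If $A:X\to L^2$ is boundedly invertible, this counterexample has a well posed state equation. If $\omega$ is open and $c$ is constant, replacing $1_\omega$ by a test function gives a counterexample with smooth data, whose jumps are multiples of $c$.

Let $V\subset\mathbb R^M$ be a subspace, representing the equations on which the control acts. We say that $(A,X)$ has the *Pontryagin property for $V$* if (4.1) and (4.3) can be satisfied at every calm optimum of every problem with $G=0$ and $f(x,v,t)-f(x,u,t)\in V$.

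**Corollary.** *$(A,X)$ has the Pontryagin property for $V$ if and only if $\{0\}\times V\subset\Lambda_X(t)$ for almost every $t$.*

*Proof.* Sufficiency is Theorem 1. For necessity, apply Theorem 2 to the constants $(0,b)$, with $b$ in a countable dense subset of $V$, and use that the cones are closed. ∎

It remains to compute the cones.

## 5. Scalar Equations

Let $j(t)$ be the largest $|\alpha|$ with $A_\alpha(t)\ne0$, or zero if there is none. Put

$$A^\circ(t,\xi)=\sum_{|\alpha|=j(t)}A_\alpha(t)\xi^\alpha.$$

**Theorem 3.** *For almost every $t$ with $j(t)\ge1$,*

$$(0,A^\circ(t,\xi)e)\in\Lambda(t)\qquad(\xi\in\mathbb R^n,\ e\in\mathbb R^N).$$

*In particular, if $M=N=1$, then at every calm optimum there is $\lambda\in L^2$ satisfying (4.1), and satisfying (4.3) almost everywhere on $\{j\ge1\}$.*

*Proof.* Since the cones are closed, it suffices to treat fixed $j\ge1$ and fixed rational $\xi$ and $e$. Let

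$$b(t)=\sum_{|\alpha|=j}A_\alpha(t)\xi^\alpha e.$$

Suppose that $\omega\subset\{t:j(t)=j\}$ is rigid for $(0,b)$, and let $t_0\in\omega$ be a density point.

If $|\alpha|>j$, then $A_\alpha$ vanishes on $\omega$. Its Taylor polynomial of degree $|\alpha|$ at $t_0$ must then vanish, for otherwise $A_\alpha$ would be nonzero in an open cone near $t_0$. Thus $A_\alpha(t)=o(|t-t_0|^{|\alpha|})$.

Take a nonzero test function $\chi$ on $\mathbb R^n$, write $y=(t-t_0)/\rho$, and set

$$\phi=\Big(\frac{\rho}{ik}\Big)^j\chi(y)\exp(ik\xi\cdot y)\,e,\qquad s=1_\omega\,\chi(y)\exp(ik\xi\cdot y).$$

Fix $k\ge1$ and let $\rho\to0$. Then $\phi$, and every term of $A\phi$ of order different from $j$, tends to zero uniformly. The terms of order $j$ add up to $b(t)\chi(y)\exp(ik\xi\cdot y)+O(1/k)$. Since $t_0$ is a density point,

$$\rho^{-n/2}\|s\|\to\|\chi\|,\qquad\limsup_{\rho\to0}\rho^{-n/2}\big(\|\phi\|+\|A\phi-sb\|\big)\le C/k.$$

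For large $k$ this contradicts (2.2).

In the scalar case $A^\circ(t,\cdot)$ is a nonzero polynomial, so $\{0\}\times\mathbb R\subset\Lambda(t)$. Theorem 1 now gives the last assertion. ∎

## 6. Systems with Constant Coefficients

Let the coefficients be constant, and let $P(\xi)=\sum A_\alpha(i\xi)^\alpha$. Thus $A=P(D)$ with $D=-i\partial$. For $c=(a,b)$ put

$$q_c(\xi)=\min_{e\in\mathbb C^N}\big(|e-a|^2+|P(\xi)e-b|^2\big).$$

**Theorem 4.** *For every bounded open $\Omega$ and every realization $X$, the cone $\Lambda_X(t)$ is, for almost every $t$, the set $\Lambda_A$ of all $c$ such that*

$$\inf_{\xi\in\mathbb R^n}\int_{|\eta|<1}q_c(\xi+\eta)\,d\eta=0.\tag{6.1}$$

*Thus $(A,X)$ has the Pontryagin property for $V$ if and only if (6.1) holds for all $c\in\{0\}\times V$. For rational $A$ and $V$ this condition is decidable.*

*Proof.* In this proof $P^*$ is the conjugate transpose and adj is the adjugate. Define the polynomials

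$$d=\det(I+PP^*),\qquad\mu=\operatorname{adj}(I+PP^*)(b-Pa),$$

$$\nu=(-P^*\mu,\ \mu),\qquad\pi=da+P^*\mu.$$

Since $(I+PP^*)\mu=d\,(b-Pa)$, we have

$$d\,c=(\pi,P\pi)+\nu.\tag{6.2}$$

Moreover $\nu(\xi)$ is orthogonal to the graph of $P(\xi)$. So $\nu/d$ is the component of $c$ normal to that graph, and the polynomial $Q=c\cdot\nu$ satisfies

$$Q=d\,q_c\ge0,\qquad|\nu|^2=d\,Q.\tag{6.3}$$

For a polynomial $T$ put $\tilde T(\xi)=\sup_{|\eta|\le1}|T(\xi+\eta)|$. We use repeatedly that all norms on polynomials of bounded degree are equivalent. We claim that (6.1) is equivalent to

$$\inf_\xi\tilde Q(\xi)/\tilde d(\xi)=0.\tag{6.4}$$

Indeed,

$$\tilde Q(\xi)\le C\int_{|\eta|<1}Q(\xi+\eta)\,d\eta\le C\,\tilde d(\xi)\int_{|\eta|<1}q_c(\xi+\eta)\,d\eta,$$

so (6.1) implies (6.4). Conversely, let $\tilde Q(\xi_k)/\tilde d(\xi_k)\to0$. Along a subsequence, $d(\xi_k+\cdot)/\tilde d(\xi_k)$ converges to a polynomial $d_\infty\ne0$. Then $q_c(\xi_k+\eta)\to0$ wherever $d_\infty(\eta)\ne0$. Since $q_c\le|c|^2$, dominated convergence gives (6.1).

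*Suppose that (6.4) holds.* Take $\xi_k$ and $d_\infty$ as above, and a nonzero test function $\chi$ supported in a given neighbourhood of $0$. Set

$$\psi_k=\chi\exp(i\xi_k\cdot t)/\tilde d(\xi_k),\qquad\phi_k=\pi(D)\psi_k,\qquad s_k=d(D)\psi_k.$$

By (6.2),

$$s_kc-(\phi_k,A\phi_k)=\nu(D)\psi_k.$$

By (6.3), the polynomials $\nu(\xi_k+\cdot)/\tilde d(\xi_k)$ tend to zero, so the right side tends to zero in $L^2$. On the other hand, $\|s_k\|\to\|d_\infty(D)\chi\|>0$. Lemma 3 gives $c\in\Lambda(t)\subset\Lambda_X(t)$ a.e.

*Suppose that (6.4) fails.* Then $Q\ne0$ and $\tilde d\le C\tilde Q$. By (6.3), $|\nu|\le C\tilde Q$.

We use two facts from [11, Theorems 10.2.1 and 10.1.15]. The operator $Q(D)$ has a fundamental solution $E$ such that $\tilde Q\,\widehat{\chi_1E}$ is bounded for every test function $\chi_1$. Also, multiplication by a test function is bounded in the norm $\|\tilde Q\hat\psi\|$.

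Let $\omega$ be a ball with closure in $\Omega$, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\bar\omega$. For $s\in C_c^\infty(\omega)$ put $\psi=\chi\,(E*s)$. Here $E$ may be replaced by $\chi_1E$ for a fixed cutoff $\chi_1$. Therefore

$$Q(D)\psi=s\ \text{ on }\omega,\qquad\|\nu(D)\psi\|\le C\|\tilde Q\hat\psi\|\le C\|s\|.$$

Now $\nu(D)\psi=(-A'\varphi,\varphi)$, where $\varphi=\mu(D)\psi$ is a test function in $\Omega$. It is therefore orthogonal to the graph of every realization. Hence

$$\|s\|^2=(s,Q(D)\psi)=(sc,\nu(D)\psi)\le C\,\|\Pi_X(sc)\|\,\|s\|.$$

By density, $\omega$ is rigid for $c$.

One null set serves for all $c$. For the inclusion $\Lambda_A\subset\Lambda_X(t)$, use a countable dense subset of $\Lambda_A$. For the converse, Lemma 1(i) shows that, a.e. on $\omega$, the cone $\Lambda_X(t)$ misses a fixed ball about each $c\notin\Lambda_A$. Countably many such balls cover the complement of $\Lambda_A$, and countably many $\omega$ cover $\Omega$.

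Finally, the assertion that (6.4) holds for all $c\in\{0\}\times V$ is a first order sentence about the real field. It is decidable by Tarski's theorem [18]. ∎

**Example 1.** For a first order system, $(0,b)\in\Lambda_A$ if and only if

$$b\in\overline{\bigcup_\xi\operatorname{range}A^\circ(\xi)}.$$

Sufficiency is Theorem 3. Conversely, (6.1) gives $\xi_k$ and $e_k\to0$ with $iA^\circ(\xi_k)e_k\to b$, and we take real parts.

For the Darcy operator $(y,p)\mapsto(y+\nabla p,\operatorname{div}y)$ these ranges fill the space, so the maximum principle holds. By Theorem 3 it also holds for the Maxwell operator $\operatorname{curl}\operatorname{curl}+I$, whose ranges are the planes $\xi^\perp$.

Now take the elasticity operator $(y,\sigma)\mapsto(\operatorname{div}\sigma,\ \operatorname{sym}\nabla y-\sigma)$, with control acting as a prestrain in the second equation. The allowed directions are exactly the matrices $\operatorname{sym}(e\otimes\xi)$. For $n\ge2$ the identity is not among them. Thus the maximum principle fails for control by thermal expansion, with an objective that may depend on the stress.

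**Example 2.** If $P^{-1}$ exists and is bounded, then $q_{(0,b)}$ is comparable to $|P^{-1}b|^2$. Take $b=(1,0)$ and

$$A^\pm x=\big((1+\partial_1^4-\partial_2^2)x_2,\ \ x_1-(\partial_1^4\pm\partial_2^2)x_2\big).$$

Both periodic problems are well posed, and

$$P^{-1}b=\frac{(\xi_1^4\mp\xi_2^2,\ 1)}{1+\xi_1^4+\xi_2^2}.$$

For $A^+$ this vector tends to zero on the unit balls centred at $(k,k^2)$, although it tends to zero along no straight line. For $A^-$ its components add up to $1$. So for control in the first equation the principle holds for $A^+$ and fails for $A^-$.

**Example 3.** For $A(y,z)=\nabla y-z$, the frequencies $k\xi$ show that $((0,e\otimes\xi),0)\in\Lambda_A$. With $f=0$, condition (4.2) then contains Graves' Weierstrass condition for multiple integrals [10].

## 7. Systems with Variable Coefficients

Theorems 3 and 4 have no common generalization that is effective.

**Theorem 5.** *From a nonconstant polynomial $W\in\mathbb Z[m_1,\dots,m_r]$ one can construct effectively a $2\times2$ operator $A$ on $(0,1)^{2r+1}$, whose coefficients are integer polynomials, with the following properties for $V=\mathbb R\times\{0\}$.*

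(i) *If $W$ has an integer zero, every realization has the Pontryagin property for $V$.*

(ii) *Otherwise the property fails for a realization on which $A$ is boundedly invertible.*

*Consequently no algorithm decides, for operators of this kind with dimension and order as part of the input, whether every realization has the Pontryagin property for $V$.*

*Proof.* Form the product, over all choices of signs, of

$$2^{\deg W}\,W\Big(\frac{\pm w_1-1}2,\dots,\frac{\pm w_r-1}2\Big).$$

It equals $R_0(w_1^2,\dots,w_r^2)$ for an integer polynomial $R_0$. Let $R=R_0^2=\sum R_\beta y^\beta$, of degree $l\ge1$. At positive odd $w_j$, the number $R(w_1^2,\dots,w_r^2)$ is a nonnegative integer. It vanishes for some such $w$ exactly when $W$ has an integer zero.

Write $t=(p,q,z)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$, with the Heisenberg product

$$(p,q,z)(p',q',z')=(p+p',\ q+q',\ z+z'+p\cdot q').$$

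The operators

$$Z=\partial_z,\qquad L_j=-\partial_{p_j}^2-(\partial_{q_j}+p_j\partial_z)^2$$

are left invariant and commute. Define

$$S=(-Z^2)^l,\qquad T=\sum_\beta R_\beta\,L_1^{2\beta_1}\cdots L_r^{2\beta_r}(-Z^2)^{l-|\beta|},$$

$$Ax=(x_1+x_2+Sx_2,\ \ x_1-Tx_2).$$

Let $c=(0,b)$ with $b=(1,0)$.

*Proof of (i).* Let $R(w_1^2,\dots,w_r^2)=0$ with positive odd $w_j$. For positive odd $w$, let $h_w$ be the Hermite function with $-h_w''+y^2h_w=wh_w$. Define a Schwartz function $\Phi$ by prescribing its Fourier transform in $(q,z)$:

$$\hat\Phi(p,\eta,k)=\chi(\eta,k)\prod_jh_{w_j}\big(\sqrt k\,(p_j+\eta_j/k)\big),\qquad0\ne\chi\in C_c^\infty(\mathbb R^r\times(1,2)).$$

The operator $L_j$ becomes $-\partial_{p_j}^2+(\eta_j+kp_j)^2$, which multiplies $\hat\Phi$ by $w_jk$. Therefore $T\Phi=0$ and $S\Phi\ne0$.

Cutting off gives a test function $\Phi_1$ with $\|T\Phi_1\|<\varepsilon\|S\Phi_1\|$. Let

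$$\Phi_\rho(p,q,z)=\Phi_1(p/\rho,\ q/\rho,\ z/\rho^2).$$

Both $S$ and $T$ are homogeneous of degree $4l$ under these dilations. So $\|T\Phi_\rho\|<\varepsilon\|S\Phi_\rho\|$, while $\|\Phi_\rho\|/\|S\Phi_\rho\|\to0$ as $\rho\to0$.

With $\phi=(0,\Phi_\rho)$ and $s=S\Phi_\rho$ we have

$$(\phi,A\phi)-sc=(0,\ \Phi_\rho,\ \Phi_\rho,\ -T\Phi_\rho).$$

Lemma 3 gives $c\in\Lambda(t)$ a.e., and the Corollary gives (i).

*Proof of (ii).* The unit cube is a fundamental domain for the left action of the subgroup $\mathbb Z^{2r+1}$. Let $X$ be the closure, in the graph norm of $A$, of the restrictions of smooth functions invariant under this action.

On the compact quotient, $\sum L_j-Z^2$ is elliptic, self-adjoint, and commutes with $Z$ and each $L_j$. So there is an orthonormal basis of smooth joint eigenfunctions. Consider one of them, with $Z=ik$, and let $\sigma$ and $\tau$ be the eigenvalues of $S$ and $T$.

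If $k\ne0$, then $[\partial_{p_j},\partial_{q_j}+p_j\partial_z]=ik$. The ladder argument for the harmonic oscillator gives $L_j=w_j|k|$ with $w_j$ positive and odd. Since $W$ has no integer zero,

$$\sigma=k^{2l},\qquad\tau=k^{2l}R(w_1^2,\dots,w_r^2)\ge\sigma.$$

If $k=0$, then $\sigma=0$. Also $\tau\ge0$, because the leading homogeneous part of $R$ is a square.

On each eigenfunction, $A$ acts as the matrix

$$\begin{pmatrix}1&1+\sigma\\1&-\tau\end{pmatrix}.$$

Its determinant is $-(1+\sigma+\tau)$, and the entries of its inverse are bounded by $1$. Hence $A:X\to L^2$ is boundedly invertible.

For smooth invariant $x$ we have

$$\|Sx_2\|\le\|Tx_2\|\le\|x_1\|+\|(Ax)_2\|.$$

So for every $s\in L^2$,

$$\|s\|\le\|(Ax)_1-s\|+\|(Ax)_2\|+2\|x_1\|+\|x_2\|.$$

This inequality extends to $X$, so the whole cube is rigid for $c$. Lemma 1(i) and the Corollary give (ii).

The last assertion follows because no algorithm decides whether $W$ has an integer zero [15]. ∎

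## 8. Sufficiency Conditions

Arrow's argument [1], which is also used in [5], shows that calmness is the right hypothesis for concave problems. Let

$$H^0(x,\lambda,t)=\sup_{v\in K}H(x,v,\lambda,t).$$

**Proposition.** *Suppose that $G$ is concave, that $H^0$ is finite and concave in $x$, and that $\{0\}\times\mathbb R^M\subset\Lambda(t)$ a.e. Then a solution $(x^*,u^*)$ of (1.2) is a calm optimum if and only if some $\lambda\in L^2$ satisfies (4.1) and (4.3). In that case it is globally optimal.*

*Proof.* Necessity is Theorem 1. Conversely, by (4.3) the differentiable function $H(\cdot,u^*,\lambda,t)$ touches $H^0$ from below at $x^*$. So $H_x^*$ is a supergradient of $H^0$ there, and

$$H(x,u,\lambda,t)\le H^*+H_x^*\cdot(x-x^*).$$

Integrating, and using (4.1) and the concavity of $G$, we obtain for all states and controls

$$J(x,u)-J(x^*,u^*)\le(\lambda,\ Ax-f(x,u,\cdot)).$$

This gives (3.2) with any $L>\|\lambda\|$, and it gives global optimality. ∎

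## 9. Extensions

I. Smoothness of the coefficients is not used in Lemmas 1 and 2 or in section 4. In Theorem 3 it is used only where $j(t)<\ell$. With bounded measurable coefficients, and any linear extension of $A$ from the test functions, Theorem 3 therefore remains true where $j(t)=\ell\ge1$.

II. The proofs of Theorems 1 and 2, with $G=0$ and $Y=X$, use only a linear operator over a finite nonatomic standard measure space. For a Lipschitz domain with $n\ge2$, they apply to boundary controls on the disjoint union of $\Omega$ and $\partial\Omega$. One includes the relevant $L^2$ traces in the state and the boundary operator in $A$. We have not computed the resulting cones on the boundary.

III. Theorem 2 shows that no further jump can be added to (4.2). It does not exclude necessary conditions of another form, such as those obtained from ellipsoidal inclusions in [20]. A complete list for the operators without the Pontryagin property remains to be found. The results of [9] on the two-state problem may be relevant to versions in $L^1$.

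## References

1. K.J. Arrow and M. Kurz, *Public Investment, the Rate of Return, and Optimal Fiscal Policy*, Johns Hopkins Press, Baltimore, 1970.
2. J.F. Bonnans and E. Casas, An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities, *SIAM J. Control Optim.* 33 (1995), 274–298.
3. E. Casas, Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, *SIAM J. Control Optim.* 35 (1997), 1297–1327.
4. F.H. Clarke, A new approach to Lagrange multipliers, *Math. Oper. Res.* 1 (1976), 165–174.
5. N.A. Derzko, S.P. Sethi and G.L. Thompson, Necessary and sufficient conditions for optimal control of quasilinear partial differential systems, Management Sciences Research Report 453, Carnegie-Mellon University, 1979.
6. E.N. Devdariani and Yu.S. Ledyaev, Maximum principle for implicit control systems, *Appl. Math. Optim.* 40 (1999), 79–103.
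7. G.B. Folland and E.M. Stein, Estimates for the $\bar\partial_b$ complex and analysis on the Heisenberg group, *Comm. Pure Appl. Math.* 27 (1974), 429–522.
8. K.O. Friedrichs, Symmetric positive linear differential equations, *Comm. Pure Appl. Math.* 11 (1958), 333–418.
9. G. De Philippis, L. Palmieri and F. Rindler, On the two-state problem for general differential operators, arXiv:1803.09302.
10. L.M. Graves, The Weierstrass condition for multiple integral variation problems, *Duke Math. J.* 5 (1939), 656–660.
11. L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, Berlin, 1983.
12. A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.
13. X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.
14. K.A. Lurie, *Applied Optimal Control Theory of Distributed Systems*, Plenum, New York, 1993.
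15. Yu.V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, 1993.
16. B. Randrianantoanina, On sign embeddings and narrow operators on $L_2$, arXiv:1604.02710.
17. C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* 236 (1978), 171–176.
18. A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, Berkeley, 1951.
19. L. Tartar, Compensated compactness and applications to partial differential equations, in *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*, Pitman, 1979, 136–212.
20. D. Wachsmuth, Control in the coefficients of an elliptic differential operator: topological derivatives and Pontryagin maximum principle, arXiv:2405.04204.
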